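\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\Rate}{\mathsf{Rate}}
\newcommand{\TreeCal}{\mathtt{TreeCal}}
\newcommand{\TreeSwap}{\mathtt{TreeSwap}}
\newcommand{\Ef}{E_{\mathrm{first}}}
\newcommand{\El}{E_{\mathrm{later}}}

\title{High-Dimensional Calibration without Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the main theorem of Fishelson, Golowich, Mohri, and Schneider \cite{FGMS25}. Their theorem concerns forecasts in a convex set of diameter $D$ that carries a strongly convex regularizer of rate $\rho$, with respect to any norm. It states that the $\TreeCal$ algorithm has squared-norm calibration error at most $\ep T$ once $T \geq \exp(O(\frac{\rho}{\ep}\log\frac{D^2}{\ep}))$.

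Our proof rests on one observation. When $\TreeCal$ uses the average outcome of one interval as its forecast for the next, its error is at most twice the drop in a potential caused by merging the two intervals. This is an instance of the definition of strong convexity, and the drops telescope. The proof needs no regret bound, auxiliary algorithm, or stability estimate.

Finally, we use the same inequality to show that a parameter-free instance of $\TreeCal$ on a binary tree needs only $\exp(O(\rho/\ep))$ rounds.
\end{abstract}

\section{Introduction}

A forecaster who announces a chance of rain every morning can be audited by collecting the days that received the same forecast and counting how many of them were wet. If the frequencies match the forecasts, the forecaster is \emph{calibrated}. Foster and Vohra \cite{FV98} showed that a randomized forecaster can pass this audit in the long run, even if an adversary controls the weather.

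The same audit makes sense when forecasts and outcomes are points of a convex set $\cP \subset \R^d$ and discrepancies are measured in a norm $\norm{\cdot}$. Classical algorithms discretize $\cP$, and the number of rounds they need is exponential in $d$. Peng \cite{Pen25} avoided this for the simplex with the $\ell_1$ norm, reaching average error $\ep$ in $d^{\widetilde O(1/\ep^2)}$ rounds by mixing averages of past outcomes at many time scales. Fishelson, Golowich, Mohri, and Schneider \cite{FGMS25} showed that nearly the same algorithm, which they call $\TreeCal$, works for every convex set and every norm.

Although $\TreeCal$ does nothing but average, its analysis in \cite{FGMS25} has several layers. Calibration error is bounded by a swap regret for Bregman losses. The algorithm is identified with $\TreeSwap$ \cite{DDFG24,PR24} run on Follow-The-Leader. A labeled extension of the $\TreeSwap$ theorem is applied to a second, clairvoyant algorithm built on Be-The-Leader. A stability estimate then transfers the bound back to $\TreeCal$. To our knowledge, this is the only existing proof of the general theorem.

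\subsection{Our results}

We prove the theorem of \cite{FGMS25}, for the same algorithm, without any of these layers.

\begin{theorem}[Informal restatement of Theorem \ref{thm:main}]
Suppose that $\cP$ has diameter $D$ and that some $R : \cP \to [0,\rho]$ is $1$-strongly convex, both with respect to $\norm{\cdot}$. Then, for $0<\ep\le D^2$, the squared-norm calibration error of $\TreeCal$ satisfies
\[
\Cal_T^{\norm{\cdot}^2} \leq \ep T \quad\text{for all}\quad T \geq \exp\left(\frac{20\rho}{\ep}\log\frac{3D^2}{\ep}\right).
\]
\end{theorem}

$\TreeCal$ arranges the rounds in an $H$-ary tree of intervals and assigns a forecast to each node. A first child receives an arbitrary forecast. Every later child receives the average outcome over its earlier siblings. Our analysis has three steps.
\begin{enumerate}
\item By Jensen's inequality, it is enough to compare each node's forecast with the average outcome on that node.
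\item Give an interval the potential (length) $\times$ $R$(average outcome). Merging a later child with its earlier siblings lowers the potential by at least half of the child's error. These merges assemble the whole time horizon from single rounds, so together they release at most $\rho T$.
\item First children make up about a $1/H$ fraction of each level, so we can charge them the worst possible error.
\end{enumerate}

The proof covers every horizon $T$, including those that are not powers of $H$. It also uses only the range of $R$, where the formal theorem of \cite{FGMS25} uses the range of its Bregman divergence. Hence it applies directly to the negative entropy, whose divergence is unbounded.

The ingredients have close precedents. Step 1 appears in both \cite{Pen25} and \cite{FGMS25}. Peng also telescopes entropy across the levels of the tree, after shifting the forecasts by one step and proving a regret bound for the logarithmic loss. For scalar outcomes and a complete binary tree, Step 2 is the density prediction bound of Drucker \cite{Dru13}, and its proof amounts to the induction of Qiao and Valiant \cite[Section 2.1]{QV19}. What we add is that merging intervals of \emph{unequal} lengths accounts for the actual forecasts of $\TreeCal$, in any norm, so that nothing further is needed.

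The proof also shows that the factor $\log(D^2/\ep)$ is due entirely to the first children. Choosing their forecasts well removes it.

\begin{theorem}[Informal restatement of Theorem \ref{thm:binary}]
If $H=2$ and each first child inherits its parent's forecast, then $\Cal_T^{\norm{\cdot}^2} = O(\rho T/\log T)$.
\end{theorem}

Appendix \ref{sec:related} covers further related work.

\section{Setup}

Throughout, $\cP\subset\R^d$ is a nonempty bounded convex set, $\norm{\cdot}$ is a norm, and $D := \sup_{a,b\in\cP}\norm{a-b}$. We write $[T]=\{1,\dots,T\}$.

\subsection{Calibration}

In each round $t\in[T]$, the forecaster announces a finitely supported distribution $\bx_t$ on $\cP$. The adversary then picks an outcome $y_t\in\cP$. Each forecast $p$ that is ever used has a total weight and an average outcome,
\[
w_p := \sum_{t=1}^T \bx_t(p), \qquad \nu_p := \frac{1}{w_p}\sum_{t=1}^T \bx_t(p)\, y_t .
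\]
The \emph{squared-norm} and \emph{norm calibration errors} are
\[
\Cal_T^{\norm{\cdot}^2} := \sum_p w_p\norm{\nu_p-p}^2, \qquad \Cal_T^{\norm{\cdot}} := \sum_p w_p\norm{\nu_p-p}.
\]
Our bounds hold for every outcome sequence, and therefore against adaptive adversaries.

\subsection{Rates and potentials}

The theorem of \cite{FGMS25} is stated in terms of the following quantity. For a convex $R:\cP\to\R$, let $D_R(y|p) := R(y)-R(p)-\langle\nabla R(p),y-p\rangle$ be its Bregman divergence, where $\nabla R(p)$ is a subgradient. Then $\Rate=\Rate(\cP,\norm{\cdot})$ is the infimum of all $\rho$ for which some convex $R$ satisfies
\begin{equation}\label{eq:rate}
\norm{y-p}^2\le D_R(y|p)\le\rho \qquad\text{for all } y,p\in\cP.
\end{equation}

We use strong convexity in its standard gradient-free form. Call $R:\cP\to[0,\rho]$ a \emph{$\rho$-potential} if, for all $a,b\in\cP$ and $\lambda\in(0,1)$,
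\begin{equation}\label{eq:chord}
\lambda R(a)+(1-\lambda)R(b)-R\big(\lambda a+(1-\lambda)b\big)\ \ge\ \lambda(1-\lambda)\norm{a-b}^2 .
\end{equation}
Taking $\lambda=1/2$ shows that $D^2\le4\rho$ whenever a $\rho$-potential exists. The next lemma translates between the two definitions.

\begin{lemma}\label{lem:potential}
A $\rho$-potential exists for every $\rho>\Rate$.
\end{lemma}
\begin{proof}
Take $R$ satisfying \eqref{eq:rate}, and put $m=\lambda a+(1-\lambda)b$. The left side of \eqref{eq:chord} equals $\lambda D_R(a|m)+(1-\lambda)D_R(b|m)$, because the gradient terms cancel.\footnote{At boundary points, \cite{FGMS25} read the gradient term as a one-sided directional derivative. Under that convention, convexity of $R$ on the segment $[a,b]$ gives ``is at least'' in place of ``equals'', which suffices.} This is at least $\lambda\norm{a-m}^2+(1-\lambda)\norm{b-m}^2=\lambda(1-\lambda)\norm{a-b}^2$. Now fix $p_0$ in the relative interior of $\cP$. The function $D_R(\cdot|p_0)$ takes values in $[0,\rho]$. It differs from $R$ by an affine function, so it also satisfies \eqref{eq:chord}.
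\end{proof}

\section{Main result}

We first recall $\TreeCal$ \cite[Algorithm 1]{FGMS25}, and then state and prove its guarantee.

\subsection{Algorithm description}

For a nonempty set of rounds $I$, write $\bar y(I):=\frac1{|I|}\sum_{t\in I}y_t$.

The algorithm has integer parameters $H\ge2$ and $L\ge1$ with $H^{L-1}\le T\le H^L$. For $l=0,\dots,L$, cut $[T]$ from left to right into intervals of length $H^{L-l}$, the last of which may be shorter. These intervals are the \emph{nodes} of level $l$. Nodes of different levels count as distinct even if they coincide as sets. The \emph{children} of a node are the nodes of the next level that it contains. We obtain a tree whose root is $[T]$ and whose leaves are the single rounds.

For a non-root node $B$, let $B^-$ be the union of the siblings that precede it. Call $B$ a \emph{first child} if $B^-$ is empty, and a \emph{later child} otherwise. When $B$ begins, $\TreeCal$ assigns it the forecast
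\[
p_B:=\begin{cases}\bar y(B^-)&\text{if $B$ is a later child,}\\ \text{an arbitrary point of $\cP$}&\text{if $B$ is a first child.}\end{cases}
\]
In round $t$, each of the $L$ non-root nodes $B$ containing $t$ contributes mass $1/L$ at $p_B$ to $\bx_t$.

\subsection{Main theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that a $\rho$-potential exists, or that $\rho=\Rate$. For all outcomes $y_1,\dots,y_T\in\cP$ and all forecasts at the first children, $\TreeCal$ satisfies
\begin{equation}\label{eq:main}
\Cal_T^{\norm{\cdot}^2}\ \le\ \left(\frac{2\rho+2D^2}{L}+\frac{D^2}{H}\right)T .
\end{equation}
In particular, for $0<\ep\le D^2$, the parameters $H=\lceil 2D^2/\ep\rceil$ and $L=\lceil\log_H T\rceil$ give
\[
\Cal_T^{\norm{\cdot}^2}\le\ep T\quad\text{for all}\quad T\ge\left(3D^2/\ep\right)^{20\rho/\ep}.
\]
\end{theorem}

For $\ep>D^2$, every forecaster has error at most $\ep T$. The case $\rho=\Rate$ is Theorem 3.1 of \cite{FGMS25}, whose $O(\cdot)$ abbreviates the threshold $(4D^2/\ep)^{12\Rate/\ep}$. We lose nothing even in the constants: \eqref{eq:rate} gives $D^2\le\Rate$, so in this case \eqref{eq:main} allows $8$ in place of $20$.

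Since $\sum_p w_p=T$, Cauchy--Schwarz gives $\Cal_T^{\norm{\cdot}}\le(T\cdot\Cal_T^{\norm{\cdot}^2})^{1/2}$. Applying the theorem with $\ep^2$ in place of $\ep$ thus yields $\Cal_T^{\norm{\cdot}}\le\ep T$ for $0<\ep\le D$ and $T\ge(3D^2/\ep^2)^{20\rho/\ep^2}$. The two standard examples are the following.
\begin{itemize}
\item On the Euclidean unit ball with the $\ell_2$ norm, $R(p)=\norm{p}_2^2$ is a $1$-potential.
\item On the simplex with the $\ell_1$ norm, $R(p)=2\log d+2\sum_i p_i\log p_i$ is a $(2\log d)$-potential, by Pinsker's inequality.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

Let $R$ be a $\rho$-potential. Define the error of a non-root node $B$ by
\[
e(B):=|B|\cdot\norm{\bar y(B)-p_B}^2 .
\]
Let $\Ef$ and $\El$ be the sums of $e(B)$ over all first children and over all later children.

\paragraph{Step 1: From forecasts to nodes.}
Fix a forecast $p$ and consider the nodes $B$ with $p_B=p$. Their lengths sum to $Lw_p$, and $\nu_p$ is the length-weighted average of their means $\bar y(B)$. Convexity of $\norm{\cdot}^2$ gives $Lw_p\norm{\nu_p-p}^2\le\sum_{B:\,p_B=p}e(B)$. Summing over $p$,
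\begin{equation}\label{eq:nodes}
\Cal_T^{\norm{\cdot}^2}\le\frac{\El+\Ef}{L}.
\end{equation}

\paragraph{Step 2: Later children telescope.}
For an interval $I$, put $\Phi(I):=|I|\cdot R(\bar y(I))$. Let $B$ be a later child. Only the last node of a level can be short, so $|B^-|\ge|B|$. Apply \eqref{eq:chord} with $a=\bar y(B^-)=p_B$, $b=\bar y(B)$, and $\lambda=|B^-|/(|B^-|+|B|)\ge1/2$. After multiplying by $|B^-|+|B|$, it reads
\begin{equation}\label{eq:merge}
\Phi(B^-)+\Phi(B)-\Phi(B^-\cup B)\ \ge\ \lambda\, e(B)\ \ge\ \tfrac12 e(B).
\end{equation}
Summed over the later children of a non-leaf node $C$, the left side telescopes to $\sum_{B\text{ child of }C}\Phi(B)-\Phi(C)$. When we sum this over all such $C$, only the leaves and the root remain. Hence
\begin{equation}\label{eq:later}
\El\ \le\ 2\left(\sum_{t=1}^T R(y_t)-\Phi([T])\right)\ \le\ 2\rho T .
\end{equation}

\paragraph{Step 3: First children are rare.}
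Level $l\ge1$ has $\lceil T/H^{L-l+1}\rceil$ first children, each of length at most $H^{L-l}$. Their total length is therefore at most $T/H+H^{L-l}$. Since $e(B)\le D^2|B|$ and $\sum_{l=1}^L H^{L-l}\le2H^{L-1}\le2T$,
\begin{equation}\label{eq:first}
\Ef\ \le\ D^2\left(\frac{LT}{H}+2T\right).
\end{equation}

Substituting \eqref{eq:later} and \eqref{eq:first} into \eqref{eq:nodes} proves \eqref{eq:main}. By Lemma \ref{lem:potential}, both \eqref{eq:main} and $D^2\le4\rho$ hold for every $\rho>\Rate$, and hence for $\rho=\Rate$. Finally, the stated parameters satisfy $2\le 2D^2/\ep\le H\le3D^2/\ep$ and $L\ge\log_H T\ge20\rho/\ep$. Each of the two fractions in \eqref{eq:main} is then at most $\ep/2$. \qed

\section{Removing the logarithmic factor}\label{sec:binary}

Only Step 3 requires a large arity $H$. The algorithm leaves the forecasts of first children unspecified, and a natural choice lets us take $H=2$. Fix any point of $\cP$ as the forecast of the root, and let every first child \emph{inherit} the forecast of its parent. This forecast is available in time, because a first child begins in the same round as its parent.

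\begin{theorem}\label{thm:binary}
Let $\rho$ be as in Theorem \ref{thm:main}, and let $T\ge2$. With $H=2$, $L=\lceil\log_2T\rceil$, and inherited forecasts, $\TreeCal$ satisfies
\[
\Cal_T^{\norm{\cdot}^2}\le\frac{46\rho\, T}{\log_2T}
\]
for every outcome sequence. Thus $\Cal_T^{\norm{\cdot}^2}\le\ep T$ if $T\ge2^{46\rho/\ep}$, and $\Cal_T^{\norm{\cdot}}\le\ep T$ if $T\ge2^{46\rho/\ep^2}$.
\end{theorem}

This instance does not depend on $\ep$, $D$, $\rho$, or the norm, so a single run meets the bound for all norms at once.\footnote{The abstract of the proceedings version of \cite{FGMS25} quotes the rate $\exp(O(\rho/\ep^2))$. The theorem and proof in the arXiv version, which we follow, carry the additional logarithm in the exponent.} The proof, in Appendix \ref{sec:binary-proof}, replaces Step 3 by charging each first child to its parent and its sibling.

\appendix

\section{Additional Related Work}\label{sec:related}

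\paragraph{Harmonic weights.}
Fishelson and Mohri \cite{FM26} analyze a different forecaster by means of the discrete Hilbert transform. It reaches norm calibration error $\ep T$ after $\exp(O(\gamma/\ep))$ rounds, where $\gamma$ is a matrix discrepancy parameter. On the simplex and the Euclidean ball, this dependence on $\ep$ is better than that of the norm calibration bounds above. Tang \cite{Tan27} proves matching lower bounds for $\ell_p$ balls in high dimensions. These results do not contain Theorem \ref{thm:main}: they concern another algorithm and the unsquared error, and \cite{FM26} show that $\gamma$ is incomparable with the parameter governing $\TreeCal$.

\paragraph{Telescoping across scales.}
For $R=\norm{\cdot}_2^2$ and the Euclidean norm, the first inequality in \eqref{eq:merge} is an equality. It is the classical formula for updating a sum of squared deviations when two samples are pooled \cite{Wel62,CGL83}. Bounding the increments of a martingale by telescoping a uniformly convex function is a standard technique in Banach space theory \cite{Pis75}. The principle that a bounded sequence cannot fluctuate at every scale underlies selective prediction \cite{Dru13,QV19} and the local repetition lemma of \cite{FKT17}.

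\paragraph{Be-The-Leader.}
Inequality \eqref{eq:merge} explains why the clairvoyant forecasts in \cite{Pen25,FGMS25} can be avoided. In the notation of Step 2, Be-The-Leader would predict $m=\bar y(B^-\cup B)$ on $B$. For differentiable $R$, the left side of \eqref{eq:merge} equals $|B^-|\,D_R(a|m)+|B|\,D_R(b|m)$. The Be-The-Leader lemma in effect discards the first term and controls the distance from $b$ to $m$. The distance from $m$ to the actual forecast $a$ is then estimated separately. But $a$, $m$, and $b$ are collinear, with $b-m=\lambda(b-a)$, and \eqref{eq:chord} already takes this into account.

\section{Proofs for Section \ref{sec:binary}}\label{sec:binary-proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
By Lemma \ref{lem:potential}, we may assume that a $\rho$-potential exists. Inequalities \eqref{eq:nodes} and \eqref{eq:later} hold for any forecasts at the first children, so it remains to bound $\Ef$.

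Each level $l\ge1$ has exactly one first child whose parent is the last node of level $l-1$. These nodes contribute at most $D^2\sum_{l=1}^L2^{L-l}\le2D^2T$ to $\Ef$.

Let $A$ be any other first child. Its parent $C$ is not the root and has full length, so $A$ has a sibling $B$ with $|A|=|B|=|C|/2$. Since $p_A=p_C$ and $p_B=\bar y(A)$,
\[
\bar y(A)-p_A=\big(\bar y(C)-p_C\big)-\tfrac12\big(\bar y(B)-p_B\big).
\]
The triangle inequality and the bound $(u+v)^2\le\frac32u^2+3v^2$ now give
\[
e(A)\le\tfrac34e(C)+\tfrac34e(B).
\]
Distinct first children have distinct parents and distinct siblings. Summing over $A$,
\[
\Ef\le\tfrac34(\Ef+\El)+\tfrac34\El+2D^2T,
\]
which rearranges to $\Ef\le6\El+8D^2T$. By \eqref{eq:nodes}, \eqref{eq:later}, and $D^2\le4\rho$,
\[
\Cal_T^{\norm{\cdot}^2}\le\frac{7\El+8D^2T}{L}\le\frac{(14\rho+32\rho)\,T}{L}\le\frac{46\rho\,T}{\log_2T}.
\]
The claim about $\Cal_T^{\norm{\cdot}}$ follows from Cauchy--Schwarz as before.
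\end{proof}

\end{document}
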